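\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Why is Momentum Extragradient Optimal?\\ A Proof by Folding Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Gidel, Kyrillidis and Pedregosa gave optimal hyperparameters for the momentum extragradient method on three shapes of the Jacobian spectrum: two real intervals, a cross, and two vertical segments. We prove their theorem for all three shapes at once, from two algebraic identities. The first turns the momentum recurrence into a one-step recurrence and gives the upper bound. The second folds a residual polynomial into one of half the degree, and repeating it gives the matching lower bound. The proof needs no Chebyshev polynomials, equioscillation or complex analysis. It also yields optimality among all first-order methods whose coefficients are fixed in advance. A separate short argument shows that the optimal hyperparameters are unique.
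\end{abstract}

\section{Introduction}

The speed of a first-order method on a differentiable game depends on where the eigenvalues of the game Jacobian lie in the complex plane. For bilinear games they are imaginary, and the extragradient method \citep{korpelevich} can be accelerated by adding momentum \citep{azizian}.

\citet{kim} asked which spectra are best suited to this momentum extragradient method (MEG). Their main result identifies three shapes and gives the hyperparameters with the fastest asymptotic rate on each (their Theorems 3--6). They write the iterates in terms of Chebyshev polynomials of both kinds, and then solve one system of radical equations per shape, so that the spectrum fills a set called the robust region. This calculation produces the hyperparameters and their rate. To exclude every faster choice one also needs an exact lower bound, which is available from approximation theory and potential theory.

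We give a self-contained proof of both halves. Each shape is the preimage of a real interval under a map $\lambda\mapsto\lambda(s-\lambda)$, and \emph{a real interval is itself such a preimage}. The step that reduces a game to an interval can therefore be repeated. Each repetition halves the degree of the polynomial in question, until only an affine function is left. The contributions are as follows:
\begin{itemize}
\item \textbf{One proof for the three shapes.} The three tunings are instances of one formula (Theorem~\ref{thm:main}). Its proof consists of Appendices~\ref{app:roots} and \ref{app:fold}--\ref{app:main}, and uses only elementary algebra and the triangle inequality.
\item \textbf{Comparison with all first-order methods.} The same lemmas show that no first-order method with prescribed coefficients has a better asymptotic rate (Corollary~\ref{cor:all}).
\item \textbf{Uniqueness.} Every other tuning of MEG is strictly slower on some fixed two-dimensional game (Proposition~\ref{prop:unique}). This supplement is not used in the main proof.
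\end{itemize}

\section{Problem Setup and Related Work}

As in the main result of \citet{kim}, the vector field of the game is affine: $v(w)=A(w-w^\star)$, where $A$ is a real matrix and $w^\star$ is the stationary point to be found. The eigenvalues of $A$ lie in a known compact set $\cS\subset\mathbb{C}$ that is symmetric about the real axis.

\medskip\noindent\textbf{Notation.}
We write $\mathfrak{R}$ and $\mathfrak{I}$ for real and imaginary parts, $\cP_n$ for the set of real polynomials $P$ of degree at most $n$ with $P(0)=1$, and $\|P\|_{\cS}=\max_{\lambda\in\cS}|P(\lambda)|$.

\medskip
The methods we consider have errors of the form $P(A)(w_0-w^\star)$ with $P\in\cP_n$, where $n$ counts the evaluations of $v$. The worst-case error is measured by $\|P\|_{\cS}$. Indeed, if $A=Z\Lambda Z^{-1}$ is diagonalizable, then $\|P(A)\|\le\|Z\|\|Z^{-1}\|\,\|P\|_{\cS}$. Conversely, for $\lambda\in\cS$ the two-player game with Jacobian
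\begin{equation}\label{eq:game}
A_\lambda=\begin{bmatrix}\mathfrak{R}\lambda&-\mathfrak{I}\lambda\\ \mathfrak{I}\lambda&\mathfrak{R}\lambda\end{bmatrix}
\quad\text{satisfies}\quad
\|P(A_\lambda)e\|=|P(\lambda)|\,\|e\|\quad\text{for all }e\in\mathbb{R}^2,
\end{equation}
because $A_\lambda$ is multiplication by $\lambda$ on $\mathbb{R}^2\cong\mathbb{C}$.

\subsection{Related Work}

The analysis of momentum through characteristic roots is classical \citep{polyak}. \citet{azizian} describe MEG as momentum applied after the spectral map $\lambda\mapsto\lambda(1-\gamma\lambda)$. They build on \citet{elv}, who use polynomial maps of the spectrum to compute optimal convergence factors. We adopt both ideas.

Exact lower bounds can be obtained in several ways. For two real intervals of equal length, \citet[Proposition 4.5]{goujaud} identify the minimax polynomials, with equioscillation as the criterion for optimality. That criterion is specific to real spectra. \citet{fp} study best approximation on complex polynomial preimages through extremal signatures. The shortest earlier route we know that covers all three shapes is the Bernstein--Walsh bound $\|P\|_{\cS}\ge e^{-ng(0)}$ for $P\in\cP_n$, where $g$ is the Green's function of the complement of $\cS$ \citep[see][Theorem 2.2]{csz}. One constructs the Green's function of an interval, pulls it back by the quadratic map, and applies the maximum principle on the complement of $\cS$, including infinity. Thus the inequality in Corollary~\ref{cor:all} is classical. Our contribution is a proof that replaces these three steps by one polynomial identity.

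\paragraph{Origins of the Folding Argument.}
Averaging over the fibers of a polynomial map is a known device for extremal polynomials \citep{kb}. Repeatedly halving the order of a minimax problem, with arithmetic and geometric means as the new endpoints, is how \citet{wachspress} found optimal parameters for alternating-direction iterations. The squaring of the rate in our induction reflects the doubling formula for Chebyshev polynomials. We combine these ideas through an average whose weights preserve $P(0)=1$ and are convex on real spectra. We are not aware of an earlier proof along these lines. Our uniqueness argument adapts the usual test of characteristic roots at the ends of the spectrum; see \citet[Theorem 2.7]{pt} for a recent version on a real interval. None of the results cited in this section is used in our proofs.

\section{Momentum Extragradient via Characteristic Roots}\label{sec:algo}

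Let $h,\gamma,m$ be arbitrary real numbers with $m\ne-1$. With the first step used by \citet{kim}, MEG reads
\begin{align*}
w_1&=w_0-\tfrac{h}{1+m}\,v\big(w_0-\gamma v(w_0)\big),\\
w_{t+1}&=w_t-h\,v\big(w_t-\gamma v(w_t)\big)+m(w_t-w_{t-1}),\qquad t\ge1.
\end{align*}
Since $v(w-\gamma v(w))=A(I-\gamma A)(w-w^\star)$, we have $w_t-w^\star=P_t(A)(w_0-w^\star)$, where
\begin{equation}\label{eq:rec}
P_0=1,\qquad P_1=\frac{\varphi}{1+m},\qquad P_{t+1}=\varphi P_t-mP_{t-1},
\qquad \varphi(\lambda)=1+m-h\lambda(1-\gamma\lambda).
\end{equation}
In particular $P_t\in\cP_{2t}$. The worst-case asymptotic rate per evaluation of $v$ is
\[
\rho_{\cS}(h,\gamma,m)=\limsup_{t\to\infty}\|P_t\|_{\cS}^{1/(2t)}.
\]
The first of our two identities reduces \eqref{eq:rec} to a one-step recurrence.

\begin{lemma}[One-step recurrence]\label{lem:roots}
Fix $\lambda\in\mathbb{C}$, and let $y,z$ be the roots of $X^2-\varphi(\lambda)X+m$, with $|y|\le|z|$. Put $C=(1-y^2)/(1+m)$. For all $t\ge0$,
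\begin{equation}\label{eq:onestep}
P_{t+1}(\lambda)-yP_t(\lambda)=Cz^{t+1},
\qquad\text{and hence}\qquad
|P_t(\lambda)|\le(1+|C|t)\,|z|^t.
\end{equation}
If $m>0$ and $\varphi(\lambda)\in[-2\sqrt m,2\sqrt m]$, then $|P_t(\lambda)|\le(t+1)\,m^{t/2}$.
\end{lemma}

\begin{remark}[Order of the worst case and the limit]\label{rem:order}
Suppose that $\limsup_t|P_t(\lambda)|^{1/t}\le u<1$. Then $C\neq0$, since otherwise $y^2=1$ and $P_t(\lambda)=y^t$. The identity in \eqref{eq:onestep} therefore forces $|z|\le u$. If this holds for every $\lambda\in\cS$, the inequality in \eqref{eq:onestep} gives $\|P_t\|_{\cS}\le(1+2t/|1+m|)\,u^t$. So for rates below $1$, it does not matter whether the worst eigenvalue is chosen before or after letting $t\to\infty$.
\end{remark}

\subsection{Three Modes in One Family}

For $s>0$ and $0\le p<q$, define
\begin{equation}\label{eq:family}
\cS(s,p,q)=\big\{\lambda\in\mathbb{C}:\lambda(s-\lambda)\in[p^2,q^2]\big\}
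=\Big\{\tfrac s2\pm\sqrt{\tfrac{s^2}{4}-x}\;:\;x\in[p^2,q^2]\Big\}.
\end{equation}
The two points over $x$ are real if $x\le s^2/4$. Otherwise they are nonreal conjugates with real part $s/2$ and modulus $\sqrt x$.

For $m>0$, \citet{kim} call $\sigma=\varphi/(2\sqrt m)$ the \emph{link function} and $\sigma^{-1}([-1,1])$ the \emph{robust region}. Their three modes are the three positions of $s/2$ relative to $p$ and $q$.

\begin{proposition}[Theorem 3 of \citealp{kim}]\label{prop:modes}
For $h,\gamma,m>0$, the robust region is $\cS(s,p,q)$ with $s=1/\gamma$, $p=|1-\sqrt m|/\sqrt{h\gamma}$ and $q=(1+\sqrt m)/\sqrt{h\gamma}$. Moreover:
\begin{itemize}
\item \textbf{Case 1:} if $\frac{h}{4\gamma}\ge(1+\sqrt m)^2$, the points of $\sigma^{-1}(\pm1)$ are real;
\item \textbf{Case 2:} if $(1-\sqrt m)^2\le\frac{h}{4\gamma}<(1+\sqrt m)^2$, those of $\sigma^{-1}(1)$ are real and those of $\sigma^{-1}(-1)$ are not;
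\item \textbf{Case 3:} if $\frac{h}{4\gamma}<(1-\sqrt m)^2$, none of these points is real.
\end{itemize}
\end{proposition}

\subsection{The Three Problem Cases}

The spectrum models of \citet{kim} are
\begin{align*}
\cS_1&=[\mu_1,L_1]\cup[\mu_2,L_2], && 0<\mu_1<L_1\le\mu_2<L_2,\quad \mu_1+L_2=\mu_2+L_1,\\
\cS_2&=[\mu,L]\cup[c'-ci,\,c'+ci], && 0<\mu\le L,\quad c>0,\quad c'=\tfrac{\mu+L}{2},\\
\cS_3&=[c+ai,\,c+bi]\cup[c-ai,\,c-bi], && c>0,\quad 0\le a<b.
\end{align*}
The symmetry conditions on $\cS_1$ and $\cS_2$ are implicit in that paper (see Remark~\ref{rem:source}). By \eqref{eq:family}, each model equals $\cS(s,p,q)$ with $0<p<q$, for the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\toprule
 & $s$ & $p^2$ & $q^2$ & $s^2/4-p^2$ & $s^2/4-q^2$\\
\midrule
$\cS_1$ & $\mu_1+L_2$ & $\mu_1L_2$ & $\mu_2L_1$ & $(L_2-\mu_1)^2/4$ & $(\mu_2-L_1)^2/4$\\
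$\cS_2$ & $\mu+L$ & $\mu L$ & $c^2+(\mu+L)^2/4$ & $(L-\mu)^2/4$ & $-c^2$\\
$\cS_3$ & $2c$ & $c^2+a^2$ & $c^2+b^2$ & $-a^2$ & $-b^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Optimal Parameters and Convergence Rates}\label{sec:opt}

\begin{theorem}[Theorems 4--6 of \citealp{kim}]\label{thm:main}
Let $\cS=\cS(s,p,q)$ with $s>0$ and $0<p<q$, and put $r=\frac{q-p}{q+p}$. Over all real $(h,\gamma,m)$ with $m\ne-1$, the rate $\rho_{\cS}$ is minimized by
\begin{equation}\label{eq:opt}
h^\star=\frac{4s}{(p+q)^2},\qquad\gamma^\star=\frac1s,\qquad m^\star=r^2.
\end{equation}
The minimum is $\sqrt r=\sqrt[4]{m^\star}$, and this tuning satisfies $\|P_t\|_{\cS}\le(t+1)\,r^t$ for all $t\ge0$.
\end{theorem}

In the degenerate case $p=q$, the tuning \eqref{eq:opt} is trivially optimal, as $P_t$ vanishes on $\cS$ for all $t\ge1$.

The upper bound in the theorem comes from Lemma~\ref{lem:roots}. The lower bound comes from our second identity, which averages a polynomial with its reflection about $s/2$.

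\begin{lemma}[Folding]\label{lem:fold}
Let $s>0$ and $P\in\cP_{2n}$. There is $Q\in\cP_n$ such that
\begin{equation}\label{eq:fold}
Q\big(\lambda(s-\lambda)\big)=\frac{s-\lambda}{s}\,P(\lambda)+\frac{\lambda}{s}\,P(s-\lambda).
\end{equation}
For $0<p<q$, it satisfies $\|Q\|_{[p^2,q^2]}\le\max\{1,2q/s\}\,\|P\|_{\cS(s,p,q)}$.
\end{lemma}

One fold takes any of the three shapes to an interval, at the cost of a factor independent of the degree. Each further fold costs nothing, halves the degree and replaces $r$ by $r^2$. This gives the following bound.

\begin{lemma}[Repeated folding]\label{lem:interval}
Let $t$ be a power of two, $0<p<q$ and $Q\in\cP_t$. Then $\|Q\|_{[p^2,q^2]}\ge\big(\frac{q-p}{q+p}\big)^t$.
\end{lemma}

Powers of two suffice for Theorem~\ref{thm:main} because the rate is an upper limit. To recover the three tunings, substitute the table into \eqref{eq:opt}. The expansions below follow from $\sqrt r=1-p/q+O(p^2/q^2)$.

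\paragraph{Case 1: minimization.}
On $\cS_1$,
\[
h^\star=\frac{4(\mu_1+L_2)}{(\sqrt{\mu_2L_1}+\sqrt{\mu_1L_2})^2},\qquad
\gamma^\star=\frac1{\mu_1+L_2},\qquad
m^\star=\left(\frac{\sqrt{\mu_2L_1}-\sqrt{\mu_1L_2}}{\sqrt{\mu_2L_1}+\sqrt{\mu_1L_2}}\right)^2.
\]
With $\tau=\mu_1/L_2$, $\zeta=\frac{1+\tau}{1-\tau}$ and $R=\frac{\mu_2-L_1}{L_2-\mu_1}$, we have $p^2/q^2=(\zeta^2-1)/(\zeta^2-R^2)$. As $\tau\to0$ with $R$ fixed, the rate is $1-2\sqrt\tau/\sqrt{1-R^2}+o(\sqrt\tau)$.

\paragraph{Case 2: cross-shaped spectrum.}
On $\cS_2$,
\[
h^\star=\frac{16(\mu+L)}{\big(\sqrt{4c^2+(\mu+L)^2}+\sqrt{4\mu L}\big)^2},\quad
\gamma^\star=\frac1{\mu+L},\quad
m^\star=\left(\frac{\sqrt{4c^2+(\mu+L)^2}-\sqrt{4\mu L}}{\sqrt{4c^2+(\mu+L)^2}+\sqrt{4\mu L}}\right)^2.
\]
As $\tau=\mu/L\to0$, the rate is $1-2\sqrt\tau/\sqrt{(2c/L)^2+1}+o(\sqrt\tau)$.

\paragraph{Case 3: shifted imaginary spectrum.}
On $\cS_3$,
\[
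h^\star=\frac{8c}{(\sqrt{c^2+a^2}+\sqrt{c^2+b^2})^2},\qquad
\gamma^\star=\frac1{2c},\qquad
m^\star=\left(\frac{\sqrt{c^2+b^2}-\sqrt{c^2+a^2}}{\sqrt{c^2+b^2}+\sqrt{c^2+a^2}}\right)^2.
\]
As $c\to0$, the rate tends to the bilinear value $\sqrt{(b-a)/(b+a)}$.

\medskip
In all three cases the optimum is strict.

\begin{proposition}[Uniqueness]\label{prop:unique}
In the setting of Theorem~\ref{thm:main}, let $(h,\gamma,m)\ne(h^\star,\gamma^\star,m^\star)$. There is $\lambda\in\cS$ such that, on the game \eqref{eq:game} and from every $w_0\ne w^\star$, MEG satisfies
\[
\limsup_{t\to\infty}\left(\frac{\|w_t-w^\star\|}{\|w_0-w^\star\|}\right)^{1/(2t)}>\sqrt r.
\]
\end{proposition}

\begin{remark}[Relation to the printed statements]\label{rem:source}
Three details of \citet{kim} need comment.

(i) The step size in their Theorem 4 has sums under the radicals where we have products. This is a misprint: the printed expression simplifies to $1$, while the intermediate equations in their proof give the value above.

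(ii) The condition $\mu_1+L_2=\mu_2+L_1$ is part of their formula for $\gamma$. Their derivation also places the vertical segment of $\cS_2$ at $c'=1/(2\gamma)=(\mu+L)/2$. The theorem would be false for arbitrary $c'$. Indeed, for large $c'$ the stated tuning has $\varphi(c')>2$, so $|y|<1<|z|$ and it diverges by \eqref{eq:onestep}, whereas $\gamma=m=0$ with a small $h>0$ converges.

(iii) Their Theorem 2 expresses the rate through $\sup|\sigma|$. For $0<m<1$ and real $\sigma$, this agrees with Lemma~\ref{lem:roots}: we have $|z|=\sqrt m$ if $|\sigma|\le1$, and $|z|=\sqrt m\,(|\sigma|+\sqrt{\sigma^2-1})$ otherwise. For nonreal $\sigma$ the modulus alone is not enough, since $\sigma=i$ gives $|z|=(1+\sqrt2)\sqrt m$. Theorem~\ref{thm:main} minimizes the actual rate, and so also covers competing tunings for which $\sigma$ is not real on $\cS$.
\end{remark}

\section{Comparison with Other Methods}\label{sec:compare}

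Consider any method that evaluates $v$ a total of $n$ times, where each query point and the output are $w_0$ plus a linear combination of the values already computed. The coefficients may depend on $\cS$ and $n$, but not on the particular game. By induction on $n$, the error of the output is $P(A)(w_0-w^\star)$ for a fixed $P\in\cP_n$. This class contains the gradient and extragradient methods, with or without momentum and with any prescribed schedule.

\begin{corollary}\label{cor:all}
In the setting of Theorem~\ref{thm:main}, $\|P\|_{\cS}\ge r^{n/2}$ for every $n\ge1$ and every $P\in\cP_n$.
\end{corollary}

After $t$ iterations, the worst-case error $\|P_t\|_{\cS}$ of the tuning \eqref{eq:opt} is therefore within a factor $t+1$ of the best that any such method can achieve with the same $2t$ evaluations.

\section{Conclusion}

The three spectra of \citet{kim} belong to one family of quadratic preimages, which also contains every compact interval of the positive axis. On this family, a one-step recurrence bounds the error of MEG from above. Repeated folding bounds the error of every competitor from below by reducing it to an affine function. The two bounds have the same exponential rate, which proves the optimality of all three tunings.

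\appendix

\section{Proofs for Section~\ref{sec:algo}}

\subsection{Proof of Lemma~\ref{lem:roots}}\label{app:roots}
\begin{proof}
We omit the argument $\lambda$. Since $y+z=\varphi$ and $yz=m$, the recurrence \eqref{eq:rec} gives
\[
P_1-yP_0=\frac{y+z-y(1+yz)}{1+m}=Cz,
\qquad
P_{t+1}-yP_t=z\,(P_t-yP_{t-1}).
\]
This proves the identity. It follows that $|P_{t+1}|\le|z||P_t|+|C||z|^{t+1}$, which gives the inequality by induction. If $m>0$ and $\varphi\in[-2\sqrt m,2\sqrt m]$, the roots are complex conjugates. Then $|y|=|z|=\sqrt m$ and $|C|\le(1+|y|^2)/(1+m)=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:modes}}
\begin{proof}
With $s=1/\gamma$ and $x=\lambda(s-\lambda)$, we have $2\sqrt m\,\sigma=1+m-h\gamma x$. Thus $\sigma$ is an affine function of $x$, equal to $1$ at $x=p^2$ and to $-1$ at $x=q^2$. This identifies the robust region. By \eqref{eq:family}, the points over $x$ are real exactly when $h\gamma x\le h/(4\gamma)$. The three cases follow, since $h\gamma p^2=(1-\sqrt m)^2$ and $h\gamma q^2=(1+\sqrt m)^2$.
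\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:fold}}\label{app:fold}
\begin{proof}
The right side of \eqref{eq:fold} has degree at most $2n+1$ and is unchanged by $\lambda\mapsto s-\lambda$. It is therefore even in $\lambda-s/2$, and so is a polynomial of degree at most $n$ in $(\lambda-s/2)^2=s^2/4-\lambda(s-\lambda)$. This defines $Q$, and setting $\lambda=0$ gives $Q(0)=1$.

Every $x\in[p^2,q^2]$ equals $\lambda(s-\lambda)$ with both $\lambda$ and $s-\lambda$ in $\cS(s,p,q)$. These two numbers are either positive with sum $s$, or conjugate with modulus $\sqrt x\le q$. Hence $|s-\lambda|+|\lambda|\le\max\{s,2q\}$, and the triangle inequality in \eqref{eq:fold} gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interval}}
\begin{proof}
We use induction on $t=1,2,4,\dots$, for all $p$ and $q$ at once. Write $r=\frac{q-p}{q+p}$.

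\smallskip\noindent\textbf{Base case.}
If $Q\in\cP_1$, then $q^2Q(p^2)-p^2Q(q^2)=q^2-p^2$. Hence
\[
\|Q\|_{[p^2,q^2]}\ge\frac{q^2-p^2}{q^2+p^2}\ge\frac{q^2-p^2}{(q+p)^2}=r.
\]

\noindent\textbf{Induction step.}
Let $Q\in\cP_{2t}$, and put $\tilde p=pq$ and $\tilde q=(p^2+q^2)/2$. By \eqref{eq:family} and direct expansion,
\[
[p^2,q^2]=\cS(2\tilde q,\tilde p,\tilde q)
\qquad\text{and}\qquad
\frac{\tilde q-\tilde p}{\tilde q+\tilde p}=r^2.
\]
Apply Lemma~\ref{lem:fold} to $Q$ on this set. The factor in that lemma equals $1$, so we obtain $\tilde Q\in\cP_t$ with
\[
\|Q\|_{[p^2,q^2]}\ge\|\tilde Q\|_{[\tilde p^2,\tilde q^2]}\ge(r^2)^t,
\]
where the last inequality is the induction hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Note that $\frac{2p}{p+q}=1-r$ and $\frac{2q}{p+q}=1+r$. For the tuning \eqref{eq:opt} and $\lambda\in\cS$, this gives
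\[
\varphi(\lambda)=1+r^2-\frac{4\lambda(s-\lambda)}{(p+q)^2}\in\big[1+r^2-(1+r)^2,\;1+r^2-(1-r)^2\big]=[-2r,2r].
\]
By Lemma~\ref{lem:roots}, $\|P_t\|_{\cS}\le(t+1)r^t$, so the rate is at most $\sqrt r$.

For an arbitrary tuning, $P_t\in\cP_{2t}$. With $K=\max\{1,2q/s\}$, Lemmas~\ref{lem:fold} and~\ref{lem:interval} give $\|P_t\|_{\cS}\ge r^t/K$ whenever $t$ is a power of two. Hence $\rho_{\cS}(h,\gamma,m)\ge\sqrt r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}
\begin{proof}
Suppose that no such $\lambda$ exists. By \eqref{eq:game} and Remark~\ref{rem:order}, $|y|\le|z|\le r$ for every $\lambda\in\cS$. We show that the tuning is \eqref{eq:opt}.

\smallskip\noindent\textbf{Bounds on $\varphi$.}
If $z=ue^{i\theta}$ with $u>0$, then $\varphi=z+m/z=(u+m/u)\cos\theta+i(u-m/u)\sin\theta$. Here $\sqrt{|m|}\le u\le r$, and on this range both $u\pm m/u$ are nonnegative and nondecreasing. Thus
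\begin{equation}\label{eq:box}
|\mathfrak{R}\varphi|\le r+m/r
\qquad\text{and}\qquad
|\mathfrak{I}\varphi|\le Y:=r-m/r
\qquad\text{on }\cS.
\end{equation}
This also holds if $z=0$, since then $\varphi=m=0$.

\smallskip\noindent\textbf{Testing the endpoints.}
Write $\varphi(\lambda)=1+m-\eta\lambda(s-\lambda)-\kappa\lambda$, with $\eta=h\gamma$ and $\kappa=h(1-\gamma s)$. Let $\lambda_p$ and $\lambda_q$ be any solutions of $\lambda(s-\lambda)=p^2$ and $\lambda(s-\lambda)=q^2$, respectively. Put $\delta=2/(p+q)$, so that
\[
1+m-(r+m/r)=\delta p(\delta p+Y),\qquad 1+m+(r+m/r)=\delta q(\delta q-Y).
\]
The first bound in \eqref{eq:box}, at the points $s-\lambda_p=p^2/\lambda_p$ and $s-\lambda_q=q^2/\lambda_q$, gives
\begin{equation}\label{eq:ends}
\eta+\kappa\,\mathfrak{R}(1/\lambda_p)\ge\delta^2+\delta Y/p,
\qquad
\eta+\kappa\,\mathfrak{R}(1/\lambda_q)\le\delta^2-\delta Y/q.
\end{equation}
Subtract, and use the second bound in \eqref{eq:box} at $\lambda_q$. With $\Delta=\mathfrak{R}(1/\lambda_p-1/\lambda_q)$, we get
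\begin{equation}\label{eq:kappa}
\kappa\Delta\ge\frac{2Y}{pq}\ge\frac{2|\kappa|\,|\mathfrak{I}\lambda_q|}{pq}\ge0.
\end{equation}

\noindent\textbf{The coefficient $\kappa$ vanishes.}
The two values of $1/\lambda_p$ sum to $s/p^2$, and the two values of $1/\lambda_q$ sum to $s/q^2<s/p^2$. Some choice therefore has $\Delta>0$, so $\kappa\ge0$.

Suppose that $\kappa>0$, and choose the solutions with $\mathfrak{R}\lambda_p\ge s/2\ge\mathfrak{R}\lambda_q$. If $q\le s/2$, then $\lambda_p>\lambda_q>0$, so $\Delta<0$, contradicting \eqref{eq:kappa}. If $q>s/2$, put $\omega=|\mathfrak{I}\lambda_q|/q=\sqrt{1-s^2/(4q^2)}\in(0,1)$ and $M=\max\{p,s/2\}<q$. By \eqref{eq:family}, $\mathfrak{R}(1/\lambda_q)=s/(2q^2)$ and $\mathfrak{R}(1/\lambda_p)\le s/(2M^2)$. Hence
\[
\Delta\le\frac{s}{2M^2}\Big(1-\frac{M^2}{q^2}\Big)\le\frac{\omega^2}{p}<\frac{2\omega}{p},
\]
which again contradicts \eqref{eq:kappa}.

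Thus $\kappa=0$. Now \eqref{eq:kappa} gives $Y=0$, that is, $m=r^2$, and \eqref{eq:ends} gives $h\gamma=\delta^2$. In particular $h\ne0$, so $\kappa=0$ means $\gamma=1/s$. Finally $h=s\delta^2=h^\star$.
\end{proof}

\section{Proofs for Section~\ref{sec:compare}}

\subsection{Proof of Corollary~\ref{cor:all}}
\begin{proof}
Let $t\ge n$ be a power of two, and put $j=\lfloor2t/n\rfloor$. Then $P^j\in\cP_{2t}$, so Lemmas~\ref{lem:fold} and~\ref{lem:interval} give $\|P\|_{\cS}^{\,j}\ge r^t/K$ with $K=\max\{1,2q/s\}$. Take $j$-th roots and let $t\to\infty$. Since $t/j\to n/2$ and $K^{1/j}\to1$, we obtain $\|P\|_{\cS}\ge r^{n/2}$.
\end{proof}

\end{document}
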